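# Worst policies in low-prevalence SEIR with several latent stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheffield showed that in linearized SEIR a constant transmission rate is the worst way to hold prevalence level, because it allows the least activity. We ask which policy is worst when an infection passes through $k$ exponential stages of equal mean, the last of them infectious, and the transmission rate may be any nonnegative periodic measure.

The constant policy is worst only for $k\le3$. For $k\ge4$, any worst policy consists of isolated pulses. For $k=4$, and for all sufficiently large $k$, we solve the problem exactly: the worst policy is a train of equal, evenly spaced pulses, unique up to translation. Its activity relative to the constant policy is about $0.9928$ when $k=4$ and is asymptotic to $\sqrt{2\pi/k}$. For these $k$, this gives the sharp bound on the Floquet exponent of $y^{(k)}=\beta y$ in terms of the mean of $\beta\ge0$. The exact answer for intermediate $k$ remains open.

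## 1 Introduction

A society that keeps an epidemic at low prevalence must decide when to schedule the activities that spread it. Two schedules can have the same long-run effect on prevalence while allowing different amounts of activity.

Sheffield [1], following [2], proved that in linearized SEIR the constant schedule allows the least. He also noted that his model is inadequate for concentrated generation times, which call for an Erlang model with more stages. This raises a question: what is the worst schedule in that model? The answer gives the activity budget below which no schedule can sustain the disease.

Periodic contacts are known to resonate with the generation time. Bacaër and Abdurahman [3] studied this for periodic contact rates and found that fixed and exponential latent periods behave differently. Zierenberg et al. [4] found related effects in contact data. Hindes, Bianco and Schwartz [5] optimized the period of a square wave in ordinary SEIR. These works treat prescribed families of schedules. The averaging inequality of Clairambault, Gaubert and Perthame [6] covers general schedules, but it bounds growth from below, and we need an upper bound.

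Here we optimize over all shapes and all periods. We know of no earlier determination of the optimum for any $k\ge4$. The closest results of this kind concern other problems. Liang, Lin and Matano [7] proved that a Dirac comb maximizes a second-order spreading speed when the period is prescribed. Sparse sequences also beat constant ones in the Shapiro–Diananda cyclic sums [8], a discrete relative of our objective.

Like the model in [1], ours is an idealization, and the results are not policy advice.

## 2 Methods

### 2.1 Setup and motivation: linearized Erlang SEIR

Fix an integer $k\ge2$ and consider

$$\dot E_1=\beta I-E_1,\qquad \dot E_j=E_{j-1}-E_j\quad(2\le j\le k),\qquad I=E_k .$$

Equivalently, $(1+D)^kI=\beta I$ with $D=d/dt$. The case $k=2$ is the model of [1] with $\gamma=1$. The generation time has mean $k$ and density

$$f(t)=t^{k-1}e^{-t}/(k-1)!.$$

A *policy* is a locally finite measure $\beta\ge0$, and its *activity* on $[0,T]$ is $A=\beta[0,T]$. An atom of mass $b$, or *pulse*, adds $bI$ to $E_1$. It is the limit of a short, intense burst of activity. We impose no bounds $\beta_{\min},\beta_{\max}$, so our lower bounds on activity hold for every choice of them.

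A periodic policy is *neutral* if it admits a positive periodic solution. A bar denotes a time average. The constant neutral policy is $\beta=1$.

### 2.2 Problem statements

**Problem 2.1.** Find $a_k=\inf\bar\beta$ over neutral policies of all periods, and find the *worst policies*, meaning those that attain it.

The function $y=e^tI$ solves $y^{(k)}=\beta y$. If a periodic policy gives this equation top Floquet exponent $\lambda>0$, then rescaling time produces a neutral policy of mean $\bar\beta/\lambda^k$. So Problem 2.1 is equivalent to the following.

**Problem 2.2.** Find the best constant in

$$a_k\lambda^k\le\bar\beta. \tag{1}$$

Gronwall's inequality gives $\lambda\le1+\bar\beta$. Applying this to a neutral policy run at double speed shows that $a_k\ge2^{-k}>0$.

The *comb* $b\sum_n\delta_{n\tau}$ is neutral exactly when $b\sum_{n\ge1}f(n\tau)=1$. Its mean is then $1/S_k(\tau)$, where

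$$S_k(\tau)=\tau\sum_{n\ge1}f(n\tau).$$

### 2.3 Physics analogy

As in [1], regard $V=\dot y/y$ as the velocity of a car and $\beta$ as its fuel use. A neutral policy has $V\ge0$ and $\bar V=1$. Expanding $y^{(k)}/y$ and integrating by parts gives

$$\bar\beta=\overline{V^2}\quad(k=2),\qquad \bar\beta=\overline{V^3}\quad(k=3),\qquad \bar\beta=\overline{V^4}-\overline{\dot V^2}\quad(k=4). \tag{2}$$

With two or three stages there is only drag, so steady driving uses the least fuel. With four stages, changing speed saves fuel, and the constraint $\beta\ge0$ limits the saving.

## 3 Results

### 3.1 When constant policies are worst

**Proposition 3.1.** *We have $a_2=a_3=1$. For each $k\ge4$ there are smooth neutral policies, arbitrarily close to $1$ uniformly, with $\bar\beta<1$.*

The case $k=2$ is from [1], and $k=3$ uses the same calculation. Appendix B shows that the threshold is still three for real shape parameters and for unequal stage rates.

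### 3.2 Activity minimizers beyond three stages

**Proposition 3.2.** *Let $k\ge4$.*

1. *Every policy, periodic or not, satisfies*
$$\sum_jE_j(T)\le C_k\,e^{(A/a_k-T)/k}\sum_jE_j(0),$$
*where $C_k$ depends only on $k$.*
2. *Every worst policy consists of isolated pulses.*
3. *There is a policy on $\mathbb R$, made of isolated pulses and with long-run mean $a_k$, under which some solution has $\sum_jE_j$ bounded between two positive constants.*
4. *We have $\sup_\tau S_k(\tau)\le1/a_k\le1+k\max f$.*

Part 3 does not assert periodicity. Our main result supplies it, and identifies the policy, at both ends of the range of $k$.

**Theorem 3.3.** *Let $k=4$, or let $k$ be sufficiently large. Then $S_k$ has a unique maximizer $\tau_k$, and*

$$a_k=1/S_k(\tau_k).$$

*The worst policies are exactly the translates of the neutral comb with spacing $\tau_k$. For $k=4$,*

$$\frac1{a_4}=\max_{\tau>0}\frac{\tau^4(\cosh\tau+2)}{12(\cosh\tau-1)^2}\approx1.0072,\qquad \tau_4\approx2.14.$$

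*As $k\to\infty$, we have $\tau_k\sim k$ and $a_k\sim\sqrt{2\pi/k}$.*

The proofs are in Appendix A. For $k=4$, we cut a worst policy at a pulse and join each half to its own mirror image. An exact identity shows that this loses nothing, provided both new central pulses have nonnegative mass. Most of the work goes into proving that they do. For large $k$, we show that activity must collect into one pulse per generation, and then apply a contraction argument.

## 4 Discussion

Consistency is the worst policy only when the generation time is sufficiently spread out. With four stages the comb undercuts it by less than one percent. With ten stages, one gathering per mean generation time sustains the disease on less than $80$ percent of the constant policy's activity. As $k$ grows, this fraction tends to zero.

We conjecture that Theorem 3.3 holds for every $k\ge4$. We have not proved this, and we have not computed how large "sufficiently large" is. For $k=5$, the reflection identity (10) becomes an inequality with the useful sign, but we have not controlled the masses of the reflected pulses. For $k\ge6$, the quadratic form behind it has no fixed sign.

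## A Proofs

### A.1 Proof of Proposition 3.1

The first statement follows from (2) and Jensen's inequality. For the second, take $I=1+\varepsilon\cos\omega t$ and $\beta=(1+D)^kI/I$. Then $\beta\to1$ uniformly as $\varepsilon\to0$, and

$$\bar\beta=1+\tfrac12\varepsilon^2\bigl(1-\operatorname{Re}(1+i\omega)^k\bigr)+O(\varepsilon^3). \tag{3}$$

The real part exceeds $1$ if $k>4$ and $\omega=\tan(2\pi/k)$. It also does so if $3<k\le4$ and $\omega$ is large. ∎

### A.2 Extremal policies and the proof of Proposition 3.2

The construction below adapts the extremal trajectories and limit semigroups of Barabanov [9] and Wirth [10].

Put $m=k-1$, $W=a_kk^k$ and $\kappa=W/m!$. For the rest of Appendix A, measure time in units of $k$ and activity in units of $ka_k$. Write $\rho$ for the rescaled policy. The equation becomes $y^{(k)}=W\rho y$, and (1) becomes

$$\lambda\le k\bar\rho^{1/k}\le m+\bar\rho. \tag{4}$$

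Equality holds throughout exactly for worst policies, which have $\bar\rho=1$ and $\lambda=k$.

For $X=(X_0,\dots,X_m)$, define

$$NX=(X_1,\dots,X_m,0),\qquad \mathbf e=(0,\dots,0,W),\qquad RX=X_0\mathbf e,$$

$$\langle X,X'\rangle=\frac1W\sum_{j=0}^mX_jX'_{m-j}.$$

Both $N$ and $R$ are nilpotent and self-adjoint for this indefinite form, and $\langle\mathbf e,X\rangle=X_0$. On the vector $(y,\dots,y^{(m)})$, waiting for time $t$ acts by $e^{tN}$, and a pulse acts by $e^{bR}$.

A *segment* is a policy on a compact time interval. Its *length* is its duration plus its mass. Its *matrix* is its propagator multiplied by the discount $e^{-m\cdot\text{duration}-\text{mass}}$. Parametrized by length $\sigma$, this matrix solves

$$\frac{dM}{d\sigma}=\bigl[u(N-m)+(1-u)(R-1)\bigr]M,\qquad u=\frac{dt}{d\sigma}\in[0,1].$$

Segments of a given length form a compact set in the weak-* topology on $u$, and the matrix is continuous on this set.

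Let $\mathcal S$ be the closure of the set of all segment matrices. It is a semigroup of nonnegative matrices, and reversing segments shows that it is closed under adjoints. By (4), its elements have spectral radius at most $1$.

A segment with mass in its open time interval has a strictly positive matrix. Fix one such matrix $M^\circ$. Since $\operatorname{tr}(M^\circ M)\le k$ for all $M\in\mathcal S$, the semigroup is bounded. In the original units, this is part 1 of Proposition 3.2.

Now consider a two-sided policy, parametrized by $\sigma\in\mathbb R$, with fundamental matrix $M(\sigma)$. Call it *extremal* if there are nonnegative vectors

$$Y(\sigma)=M(\sigma)Y(0),\qquad Z(\sigma)=(M(\sigma)^*)^{-1}Z(0)$$

such that $\langle Y(\sigma),Z(\sigma)\rangle=1$ and

$$\langle X,MX'\rangle\le1\quad\text{for all }M\in\mathcal S\text{ and }X,X'\in\{Y(\sigma),Z(\sigma):\sigma\in\mathbb R\}. \tag{5}$$

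Reversing time and exchanging $Y$ with $Z$ preserves extremality.

**Lemma A.1.** *Extremal policies exist, and every worst policy is extremal.*

*Proof.* For each $n$, some segment of length $n$ has a matrix of norm at least $1$. Otherwise compactness and submultiplicativity would make spectral radii decay exponentially in length. Neutral policies with $\bar\rho$ near $1$ rule that out.

Since $\mathcal S$ is bounded, all initial parts of these segments have norms bounded below. A subsequential limit is a one-sided policy along which $X(\sigma)=M(\sigma)(1,\dots,1)$ is bounded above and below in norm.

Choose $\sigma_n$ with $\sigma_{n+1}-\sigma_n\to\infty$ and $X(\sigma_n)\to X\ne0$. Along a subsequence, the matrices of the segments $[\sigma_n,\sigma_{n+1}]$ converge to some $P$ with $PX=X$. We may also assume that the periodic extensions of these segments converge locally to a two-sided policy. Let $M(\sigma)$ now denote its fundamental matrix.

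The matrix $P$ is strictly positive. Indeed, for any fixed $L$ we can write $P=M'P'M''$, where $P'\in\mathcal S$ and $M',M''$ belong to segments of length $L$. A segment without interior mass has matrix $e^{b'(R-1)}e^{t(N-m)}e^{b(R-1)}$, which tends to zero as its length grows. Since $P\ne0$, both $M'$ and $M''$ are strictly positive when $L$ is large.

By Perron–Frobenius, $P^j\to Y(0)\otimes Z(0)$ for positive vectors with pairing $1$. Here $(Y\otimes Z)X=\langle Z,X\rangle Y$. Each $M(\sigma)P^jM(\tau)^{-1}$ is a limit of matrices of segments of the periodic extensions. Letting $j\to\infty$ gives

$$Y(\sigma)\otimes Z(\tau)\in\mathcal S\qquad\text{for all }\sigma,\tau.$$

For a worst policy, the same conclusion follows by taking $P$ to be the matrix of two periods.

These vectors are therefore nonnegative. Multiply the rank-one elements by their adjoints and by $M,M'\in\mathcal S$. The eigenvalues of the products give

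$$\langle Z(\tau),MY(\sigma)\rangle\le1,\qquad \langle Y(\sigma),MY(\sigma')\rangle\,\langle Z(\tau),M'Z(\tau')\rangle\le1.$$

Replacing $(Y,Z)$ by $(cY,Z/c)$ for a suitable $c>0$ gives (5). ∎

**First variations.** Fix an extremal policy. By (5) with $M=M^\circ$, both $Y$ and $Z$ are bounded, and hence also bounded below in norm. Time is unbounded in both directions: if $u$ were integrable on a half-line, stability of $R-1$ would force $Y$ or $Z$ to zero.

Let $d$ be $mt$ plus the signed mass accumulated from the origin. Undoing the discount gives

$$e^{d}Y=(y,y',\dots,y^{(m)}),\qquad e^{-d}Z=(z,-z',\dots,(-1)^mz^{(m)}).$$

These vectors decay exponentially at $-\infty$ and $+\infty$ respectively. Taylor's formula therefore gives

$$y(t)=\kappa\int_{s<t}(t-s)^my(s)\,\rho(ds),\qquad z(t)=\kappa\int_{s>t}(s-t)^mz(s)\,\rho(ds). \tag{6}$$

Since $Y$ and $Z$ never vanish, $y$ and $z$ are positive, and the support of $\rho$ is unbounded in both directions.

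Let $G(s,t)$ be the sum over $n\ge0$ of the integrals of $\prod_{l=0}^n\kappa(\xi_{l+1}-\xi_l)^m$ over chains $s=\xi_0<\dots<\xi_{n+1}=t$, with the interior points integrated against $\rho$. For a compactly supported perturbation with $\rho+\varepsilon\nu\ge0$, inequality (5) gives

$$1+\varepsilon\int yz\,d\nu+\varepsilon^2\iint_{s<t}g(s,t)\,\nu(ds)\nu(dt)+O(\varepsilon^3)\le e^{\varepsilon\nu(\mathbb R)},$$

where $g(s,t)=y(s)G(s,t)z(t)$. Take $\nu=\delta_t$, and then $\nu=\phi\rho$ with $\phi$ bounded. This shows that

$$yz\le1,\quad\text{with equality on the support of }\rho. \tag{7}$$

**Pulses are isolated.** We use a three-point argument of the kind applied to interaction energies in [11]. The double integral above is nonpositive when $\nu=\phi\rho$ has total mass zero. By approximation, the same holds for signed measures of mass zero on three support points $t_0<t_1<t_2$. Give the outer points weights $g(t_0,t_1)^{-1/2}$ and $g(t_1,t_2)^{-1/2}$. The result is

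$$\sqrt{g(t_0,t_2)}\le\sqrt{g(t_0,t_1)}+\sqrt{g(t_1,t_2)}.$$

Put $\theta=(t_1-t_0)/(t_2-t_0)$. Comparing the last step, or the first step, of each chain gives

$$G(t_0,t_1)\le\theta^mG(t_0,t_2),\qquad G(t_1,t_2)\le(1-\theta)^mG(t_0,t_2).$$

Since $m\ge3$ and $\log y$ is locally Lipschitz,

$$1\le\theta^{3/2}\sqrt{\frac{y(t_2)}{y(t_1)}}+(1-\theta)^{3/2}\sqrt{\frac{y(t_1)}{y(t_0)}}\le1-\theta(1-\theta)\bigl(1-O(t_2-t_0)\bigr).$$

This is impossible near an accumulation point of the support. Hence $\rho=\sum_{i\in\mathbb Z}b_i\delta_{t_i}$ with $b_i>0$ and isolated, increasing $t_i$. This proves part 2.

**Conservation laws.** For $i<j$, set

$$q_{ij}=\kappa b_ib_j(t_j-t_i)^m\,y(t_i)/y(t_j).$$

Inside the gap $(t_l,t_{l+1})$, formula (6) and the binomial theorem give

$$\langle Z,e^{\varepsilon N}Y\rangle=\sum_{i\le l<j}q_{ij}\Bigl(1+\frac{\varepsilon}{t_j-t_i}\Bigr)^m.$$

We can lengthen or shorten this gap. So by (5), this expression is at most $e^{m\varepsilon}$ for small $|\varepsilon|$, with equality at $0$. Thus $\langle Z,NY\rangle=m$ on every gap. Together with (6) and (7), this gives

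$$\sum_{j>l}q_{lj}=\sum_{i<l}q_{il}=b_l,\qquad \sum_{i\le l<j}q_{ij}=1,\qquad \sum_{i\le l<j}\frac{q_{ij}}{t_j-t_i}=1. \tag{8}$$

Integrate the last identity over an interval $J$. The pairs that straddle either given endpoint have total weight $1$, so

$$\bigl|\rho(J)-|J|\bigr|\le1. \tag{9}$$

Hence $d=kt+O(1)$, and the bounds on $Y$ prove part 3.

Finally, $I=e^{-kt}y$ is bounded and satisfies

$$I(t)=a_k\int_{s<t}kf\bigl(k(t-s)\bigr)I(s)\,\rho(ds).$$

The superlevel sets of $f$ are intervals. By (9), it follows that $\sup I\le a_k(1+k\max f)\sup I$. This is the upper bound in part 4, and combs give the lower bound. ∎

### A.3 Proof of Theorem 3.3 for four stages

Reflection arguments for periodic ground states go back to [12, 13]. Our form is indefinite, so we first use the optimality conditions to restrict it to a subspace on which it vanishes.

Fix an extremal policy. Here $W=256a_4<256$. Write $\hat X=X/X_0$ and $Q(X)=\langle\hat X,\hat X\rangle$. Superscripts $-$ and $+$ denote values just before and just after a pulse.

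**Step 1: the state at a pulse.** By (7), at each pulse

$$\hat Y^\pm=(1,v,v^2-\eta,*),\qquad \hat Z^\pm=(1,v,v^2-\zeta,*),$$

where $v=y'/y=-z'/z$, $\eta=-(\log y)''$, $\zeta=-(\log z)''$, and $\eta+\zeta\ge0$. Eliminating the last coordinates from $\langle Z,Y\rangle=1$ and $\langle Z,NY\rangle=3$ gives

$$\eta\zeta=\Pi(v),\qquad\text{where }\Pi(v)=v^4-Wv+3W.$$

The minimum of $\Pi$ is $3W(1-a_4^{1/3})>0$, so $\eta,\zeta>0$. Cauchy–Schwarz in (6) gives $\eta,\zeta\le v^2/3$. Hence $v^4\le288(v-3)$, which forces

$$3.5<v<4.8.$$

**Step 2: reflection.** Let the pulse have mass $b$, and put $p=\log Y_0^-$ and $p'=\log Z_0^+$. By (7),

$$p+p'=b,\qquad \langle\hat Y^-,\hat Z^+\rangle=1-b.$$

The first two coordinates of $\hat Y^--\hat Z^+$ vanish, so this vector pairs to zero with itself. Therefore

$$\bigl(Q(Y^-)+2p\bigr)+\bigl(Q(Z^+)+2p'\bigr)=2. \tag{10}$$

If $p\ge0$, the first bracket equals $\langle Y^-,e^{2p(R-1)}Y^-\rangle$, which is at most $1$ by (5). Likewise, the second bracket is at most $1$ if $p'\ge0$.

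Call the pulse *low* if $p<0$, *high* if $p'<0$, and *balanced* otherwise. Time reversal exchanges low and high.

- At a low pulse, (10) gives $Q(Y^-)>1$.
- At a high pulse, $Y_0^+=e^{-p'}>1$, so (5) gives $Q(Y^+)<1$.
- At a balanced pulse, both brackets in (10) equal $1$.

In the balanced case, the function $\varepsilon\mapsto\langle e^{\varepsilon(N-3)}Y^-,e^{2p(R-1)}Y^-\rangle$ has a local maximum $1$ at $0$. The elimination in Step 1 thus applies to the pair $\hat Y^-$, $\hat Y^-+2p\mathbf e$, and gives $\eta^2=\Pi(v)$. Hence $\eta=\zeta$, and $\hat Y,\hat Z$ differ only by multiples of $\mathbf e$. Pairing with $\hat Z^+$ and $\hat Y^-$ identifies the multiples:

$$\hat Y^+-\hat Z^+=2p'\mathbf e,\qquad \hat Z^--\hat Y^-=2p\,\mathbf e. \tag{11}$$

**Step 3: a high pulse is not followed by a low one, and pulses cannot stay high forever.** On a gap,

$$Q(Y)=\frac2W\,\frac{yy'''+y'y''}{y^2},\qquad \frac{d}{dt}Q(Y)=-\frac2W\,\frac{y''(2y'^2-yy'')}{y^3}.$$

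At a high pulse, normalize $y=1$ and write $\hat Y^+=(1,v,y_2,y_3)$. Then

$$\tfrac23v^2\le y_2\le v^2,\qquad y_3\ge0,\qquad y_3+vy_2<128<3v^3.$$

At time $\tau$ into the following gap,

$$\begin{aligned}2y'^2-yy''&=(2v^2-y_2)+(3vy_2-y_3)\tau+(\tfrac32y_2^2+vy_3)\tau^2+\tfrac43y_2y_3\tau^3+\tfrac13y_3^2\tau^4\\&\ge v^2-\tfrac13v^3\tau+\tfrac23v^4\tau^2>0.\end{aligned}$$

So $Q(Y)<1$ throughout the gap, and the next pulse is not low.

Suppose all pulses after some time were high. With $V=y'/y$, we would have

$$V''+4VV'+2V^3=\tfrac W2Q(Y)<\tfrac W2$$

on all later gaps. The functions $V,V'$ are continuous, and they are bounded at pulses by Step 1. By (9), the long-run mean of $V$ is $4$. Integrating and applying Jensen's inequality gives $128\le W/2$, a contradiction.

**Step 4: a balanced pulse is not followed by a low one.** Consider a gap $[t_0,t_1]$ of length $h$, and use subscripts $0,1$ for the scalar quantities at its ends. Put

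$$r=\frac{y(t_1)}{y(t_0)}>1,\quad c=\frac{r+r^{-1}}2,\quad s=\frac{r-r^{-1}}2,\quad \alpha_i=\frac{hv_i}3,\quad \epsilon=\alpha_1-\alpha_0.$$

On the gap, the cubics $y/y(t_0)$ and $z/z(t_0)$ have Bernstein coefficients

$$\bigl(1,\ 1+\alpha_0,\ r(1-\alpha_1),\ r\bigr),\qquad \bigl(1,\ 1-\alpha_0,\ (1+\alpha_1)/r,\ 1/r\bigr).$$

Set $F_i=h^2(\eta_i+\zeta_i)/12>0$ and $\Delta=h^2(\zeta_1-\eta_1)/12$. Differentiating the cubics gives

$$\begin{gathered}F_0=\tfrac32\alpha_0^2+1-c+s\alpha_1,\qquad F_1=\tfrac32\alpha_1^2+1-c+s\alpha_0,\\ h^2(\zeta_0-\eta_0)/12=s-c\alpha_1-2\alpha_0,\qquad \Delta=2\alpha_1+c\alpha_0-s,\\ \tfrac16Wh^3\bigl(Q(Y^-(t_1))-1\bigr)=4(c-1)-6s\alpha_0+6\alpha_1\Delta.\end{gathered}$$

If $t_0$ is balanced, then $s=c\alpha_1+2\alpha_0$, so

$$\alpha_0=\frac{s-c\epsilon}{2+c},\qquad \alpha_1=\frac{s+2\epsilon}{2+c},\qquad \Delta=(2-c)\epsilon. \tag{12}$$

Suppose also that $t_1$ is low. The inequality $Q(Y^-(t_1))>1$ becomes

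$$(c-1)^2<6\epsilon\bigl(s+(2-c)\epsilon\bigr). \tag{13}$$

The last factor equals $c\alpha_0+2\alpha_1>0$, so $\epsilon>0$. Step 1 gives $\alpha_1/\alpha_0<11/8$, and hence $s>3\alpha_0+\epsilon>9\epsilon$.

Let $H_i=2(2+c)^2F_i/\epsilon>0$. By (12) and (13),

$$\begin{aligned}H_0&=\frac{(c-1)^2}{\epsilon}+(8-2c)s+3c^2\epsilon<(14-2c)s+(12-6c+3c^2)\epsilon,\\ H_1&=\frac{(c-1)^2}{\epsilon}+(12-4c-2c^2)s+12\epsilon<(20-4c-2c^2)s.\end{aligned}$$

The second line forces $c<2.4$. The first then gives $H_0<13s$. Also

$$(2+c)(\alpha_0+\alpha_1)=2s+(2-c)\epsilon>1.95\,s.$$

Positivity of $\Pi$ at the midpoint of $v_0$ and $v_1$ gives $\Pi(v_0)+\Pi(v_1)\ge\frac34(v_1^2-v_0^2)^2$. Since $\Pi(v_i)=\eta_i\zeta_i$, this reads

$$\tfrac{27}{16}(\alpha_0+\alpha_1)^2\epsilon^2+\Delta^2\le F_0^2+F_1^2.$$

Multiplying by $4(2+c)^4/\epsilon^2$ and inserting the bounds yields

$$25(2+c)^2s^2+4(2+c)^4(2-c)^2<\bigl[169+(20-4c-2c^2)^2\bigr]s^2.$$

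For $1.4\le c<2.4$, the left side is at least $289s^2$ and the right side is at most $279s^2$. For $1<c\le1.4$, the left side is at least $225s^2+190$ and the right side is at most $365s^2$, while $s^2=c^2-1\le0.96$. Both cases are contradictory.

**Step 5: conclusion.** By Step 4 with time reversed, a high pulse is not followed by a balanced one. Step 3 then rules out high pulses altogether, and symmetry rules out low ones. So every pulse is balanced.

Take any gap $[t_0,t_1]$ and put $x=p_0'+p_1$, so that $\log r=3h+x$. We have

$$e^{hN}\hat Y^+(t_0)=r\hat Y^-(t_1),\qquad e^{hN}\hat Z^-(t_1)=r\hat Z^+(t_0).$$

By (11), the vector $X=\hat Y^+(t_0)+\hat Z^-(t_1)$ satisfies $e^{xR}e^{hN}X=rX$. The comb with spacing $h$ and mass $x$ therefore gives equality in (4). So it is a worst policy, $x=h$, and $4h$ maximizes $S_4$.

Summing $\sum n^3e^{-n\tau}$ gives the formula for $S_4$ in the theorem. With $C=\cosh\tau$, the derivative $S_4'$ has the sign of

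$$\varphi(\tau)=4\tanh(\tau/2)\frac{C+2}{C+5}-\tau,\qquad\text{and}\qquad \varphi'(\tau)=\frac{(C-1)^2(3-C)}{(C+1)(C+5)^2}.$$

Since $\varphi(0)=0$ and $\varphi\to-\infty$, the maximizer $\tau_4$ is unique and $\cosh\tau_4>3$. Every gap thus has length $\tau_4/4$, and $c=\cosh\tau_4>3$.

Since $\Delta=0$, equation (12) gives $v_0=v_1$. The cubics $y(t_0+\cdot)/y(t_0)$ and $z(t_1-\cdot)/z(t_1)$ then have the same values and slopes at both ends, so they coincide. By (11), $p_0'=p_1=h/2$. Every pulse therefore has mass $h$, and the extremal policy is the stated comb. Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 3.3 for many stages

All estimates are as $m\to\infty$, uniformly over extremal policies and positions in time. Put

$$w(t)=(te^{1-t})^m\le1,\qquad \kappa=\kappa_0e^{m+1}.$$

The comb with $\tau=k$ gives $a_k\le1/(kf(k))$, which means $\kappa_0\le1$.

**Step 1: generations last about one time unit.** Suppose $X=MY(\sigma)$ or $X=MZ(\sigma)$ with $M\in\mathcal S$. Then (5) gives $\langle X,e^{R-1}X\rangle\le1$, and hence

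$$X_0\le e^{1/2}. \tag{14}$$

Writing out the discount, we get

$$\frac{q_{ij}}{b_ib_j}=\kappa_0\,w(t_j-t_i)\,e^{1-\rho[t_i,t_j]}\,Y_0^-(t_i)Z_0^+(t_j)\le w(t_j-t_i)\,e^{2-\rho[t_i,t_j]}. \tag{15}$$

For any $t$, comparison with $\int_0^\infty e^{-x}dx$ gives $\sum_{t_j\ge t}b_je^{-\rho[t,t_j]}\le1$. The same holds with time reversed. So pairs with $|t_j-t_i-1|>0.1$ contribute only a fraction $o(1)$ of each of the first three sums in (8). This has two consequences for a closed interval $J$.

- If $|J|\ge1.2$, then $\rho(J)\ge1-o(1)$, because almost all the weight straddling its left endpoint ends in $J$.
- If $|J|\le0.8$, then $\rho(J)\le1+o(1)$, because almost all the weight starting in $J$ straddles its right endpoint.

**Step 2: pulses form clusters.** Erase the pulses in $[t_i-\frac12,t_i)$. By (6) and Step 1, this multiplies $y(t_i)$ by $1-o(1)$. It also removes their mass from the discount. So (14) improves to

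$$Y_0^-(t_i)\le(1+o(1))\,e^{1/2-\rho[t_i-1/2,\,t_i)},$$

and similarly for $Z_0^+(t_j)$.

Let $J=[t_i+0.9,t_i+1.1]$ and $\mu=\rho(J)$. For $t_j\in J$, Step 1 gives $\rho[t_i-\frac12,t_j+\frac12]\ge1+\mu-o(1)$. Inserting these bounds in (15) and using $\sum_jq_{ij}=b_i$, we get

$$1-o(1)\le\kappa_0\cdot\mu e^{1-\mu}\cdot\frac1\mu\int_Jw(t-t_i)\,\rho(dt).$$

Each of the three factors is at most $1$, so each tends to $1$. In particular, $\kappa_0\to1$ and $\mu\to1$.

We have $w(1+x)\le e^{-mx^2/3}$ for $|x|\le0.1$. So there is $\delta=o(m^{-1/2})$ such that mass $1-o(1)$ lies within $\delta$ of $t_i+1$, for every $i$. By symmetry the same holds for $t_i-1$. Stepping forward and then back shows that mass $1-o(1)$ lies within $2\delta$ of every pulse.

By Step 1, two pulses at distance at most $0.7$ must then be within $4\delta$ of each other. The pulses therefore form clusters of diameter at most $4\delta$ and mass $1+o(1)$. Consecutive clusters are $1+O(\delta)$ apart.

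**Step 3: each cluster is one pulse.** Suppose $t_l$ and $t_{l+1}$ lie in the same cluster, and let $t$ lie between them. By (6),

$$(\log y)''(t)=m(m-1)\operatorname{Var}U-m(\mathbb EU)^2,$$

where $U=1/(t-t_i)$ with probability proportional to $\kappa b_i(t-t_i)^my(t_i)/y(t_l)$, for $i\le l$.

These weights sum to $y(t)/y(t_l)\ge1$. As in (15), each is at most $e^{2+4m\delta}\,b_ie^{-\rho[t_i,t_l]}\,w(t-t_i)$. Outside the preceding cluster we have $|t-t_i-1|\ge\frac12$, and there $(1+U^2)w(t-t_i)$ is exponentially small in $m$. Inside that cluster, $U=1+O(\delta)$.

Hence $\operatorname{Var}U=o(1/m)$ and $\mathbb EU\to1$, so $(\log y)''<0$. The same holds for $z$. Thus $\log(yz)$ is strictly concave on the gap and vanishes at both ends, contradicting (7).

**Step 4: the pulses are equal and evenly spaced.** We now know that $b_l$, $h_l=t_{l+1}-t_l$ and $q_l=q_{l,l+1}$ are all $1+o(1)$. They determine the other weights through

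$$q_{ij}=\kappa b_ib_j(h_i+\dots+h_{j-1})^m\prod_{l=i}^{j-1}\frac{q_l}{\kappa b_lb_{l+1}h_l^m}.$$

Let $\sum'$ run over $i\le l<j$ with $j-i\ge2$. Then (8) gives the fixed-point system

$$b_l=1-\sum_{i<l<j}q_{ij},\qquad q_l=1-{\sum}'q_{ij},\qquad h_l=1-{\sum}'q_{ij}\Bigl(1-\frac{h_l}{h_i+\dots+h_{j-1}}\Bigr).$$

Consider the convex set of sequences with all entries in $[0.99,1.01]$. For large $m$ we have $\kappa\ge e^m$. On this set, for $n=j-i\ge2$,

$$q_{ij}\le2^n\bigl(1.01\,n\cdot0.99^{-n}e^{1-n}\bigr)^m\le2^ne^{-mn/8}.$$

The absolute values of its partial derivatives sum to $O(mn)\,q_{ij}$. Each equation contains at most $n$ pairs with $j-i=n$. So for large $m$, the right sides have Lipschitz constant less than $1$ in the supremum norm, and the system has at most one solution in this set.

The system commutes with the shift $l\mapsto l+1$, so that solution is constant. All extremal policies are therefore translates of one comb. Since $Y$ does not decay, this comb gives equality in (4) and is a worst policy. By Lemma A.1 there are no others, so $S_k$ has a unique maximizer. Finally, $\tau_k=kh_l\sim k$, and Stirling's formula gives

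$$a_k=\kappa_0\,e^k(k-1)!/k^k\sim\sqrt{2\pi/k}.\qquad∎$$

## B More general generation times

### B.1 Setup and motivation

Fitted generation times need not have integer shape, and stages need not have equal means. For a general probability density $f$, consider smooth periodic $I>0$ and $\beta\ge0$ with $I=f*(\beta I)$. The constant policy is again $\beta=1$.

### B.2 Best and worst policies

**Proposition B.1.** *Among such smooth policies, the following hold.*

1. *Let $f$ be a Gamma density of real shape $k>0$. Then $\bar\beta\le1$ if $k\le1$, and $\bar\beta\ge1$ if $1\le k\le3$. If $k>3$, some policy has $\bar\beta<1$.*
2. *Let $f$ be the density of a sum of $k$ independent exponentials with arbitrary rates. Then the constant policy is worst if and only if $k\le3$.*

*Proof.* For part 1, scale the rate to $1$, so that $\beta=(1+D)^kI/I$. The case $k>3$ follows from (3), and $k=1,2,3$ follow as in (2).

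Let $k=n+\theta$ with $n\in\{0,1,2\}$ and $0<\theta<1$. For $\operatorname{Re}x>0$,

$$x^k=\frac{\sin\pi\theta}{\pi}\int_0^\infty\psi_s(x)\,s^{\theta-1}ds,\qquad \psi_s(x)=\frac{x^{n+1}}{x+s}.$$

It suffices to compare the mean of $\psi_s(1+D)I/I$ with $\psi_s(1)$.

Write $\psi_s(x)=P(x)+(-s)^{n+1}/(x+s)$, where $P$ has degree $n$. With $V=1+I'/I$, the polynomial part contributes $\overline{P(V)}$. The positive function $u=\bigl((1+s+D)^{-1}I\bigr)/I$ satisfies

$$u'=1-(s+V)u.$$

Dividing by $u$ and averaging gives $\overline{1/u}=1+s$, so $\bar u\ge1/(1+s)$. This settles $n=0$ and $n=1$.

For $n=2$ we have $V\ge0$, since $(1+D)I$ is the convolution of $\beta I$ with a Gamma density. Multiplying the equation by $u$ and averaging gives $\bar u=\overline{(s+V)u^2}$. Cauchy–Schwarz then gives $\bar u\le\overline{1/(s+V)}$. So the mean in question is at least $\overline{\psi_s(V)}$, which is at least $\psi_s(1)$ by convexity on $[0,\infty)$.

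For part 2, let the rates be $\gamma_j$ and put $P(x)=\prod_j(1+x/\gamma_j)$, so that $\beta=P(D)I/I$. The function $v=I'/I$ has mean zero and satisfies $v\ge-\min_j\gamma_j$. On that range $P$ is convex. For $k\le3$, integration by parts gives $\bar\beta=\overline{P(v)}\ge1$.

For $k\ge4$, expansion (3) holds with $P(i\omega)$ in place of $(1+i\omega)^k$. If $k=4$, its real part tends to $+\infty$ with $\omega$. If $k\ge5$, its argument passes through $2\pi$ at a point where its modulus exceeds $1$. ∎
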